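\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{rk}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\re}{\operatorname{Re}}

\title{Exact Errors of Multivariate Chebyshev Approximation\\ in High Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the best uniform approximation of a monomial by polynomials of lower total degree in three or more variables.
We show that two lower bounds, both obtained by averaging over circles, are attained for large classes of monomials.
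On almost every ellipsoid, in any dimension, the error is given exactly by an optimal inscribed ellipse for all exponents outside a set of density zero.
The euclidean ball is an exception.
There, the error for the monomial $x_1^ax_2^ax_3\cdots x_d$ of degree $n$ equals $2(a/2)^an^{-n/2}$ when $d\in\{3,4\}$ and $a\ge4$, and also, for any fixed $K$, when $a$ is large enough and $3\le d\le Ka$.
In three variables, we determine all monomials for which the second bound is attained.
This also yields the error for $x_1^lx_2^lx_3$ on the simplex for every $l\ge3$.
\end{abstract}

\section{Introduction}

The distance from $x^n$ to the polynomials of lower degree on $[-1,1]$ is $2^{1-n}$.
Given a compact set $\Omega\subseteq\bR^d$ and a monomial $m_k(x)=x_1^{k_1}\cdots x_d^{k_d}$ of degree $n=|k|$, the multivariate counterpart of this number is
$$
E(k,\Omega):=\min_{p\in\cP_{n-1}^d}\|m_k-p\|_\Omega .
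$$
Here $\cP_{n-1}^d$ consists of the $d$-variate polynomials of total degree less than $n$, and the norm is the uniform one.
When $p$ is optimal, $m_k-p$ is called a Chebyshev polynomial.
All exponents $k_j$ are taken in $\bN=\{1,2,\ldots\}$.

For $d\ge3$, few values of $E(k,\Omega)$ are known on domains other than the hypercube.
Dressler, Foucart, Joldes, de Klerk, Lasserre, and Xu \cite{DFJKLX} computed them by semidefinite programming for $d=3$ and $n\le6$ on the euclidean ball $B$, the standard simplex $S$, and the cross-polytope.
They derived two new Chebyshev polynomials explicitly, namely for $x_1^2x_2^2x_3$ on $B$ and for $x_1^2x_2x_3$ on $S$.
The algebraic numbers in these examples suggest that exact solutions become less accessible as the degree grows, an impression already recorded in \cite[Remark 3.1]{X04}.

We show that the problem can instead become simpler in high degree.
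Our results are as follows.
\begin{itemize}
\item On almost every ellipsoid, and for all $k$ outside a set of density zero, the error equals the largest of the lower bounds supplied by inscribed ellipses (Theorem \ref{ThmEll}). For these $k$, signatures live on the boundary, as conjectured for the ball in \cite{DFJKLX}. On the ball itself, this lower bound is never attained when $d\ge3$ (Proposition \ref{PropNever}).
\item On the ball, one has
\begin{equation}\label{Closed}
E\big((a,a,1,\ldots,1),B\big)=2\Big(\frac a2\Big)^an^{-n/2},\qquad n=2a+d-2,
\end{equation}
for $d\in\{3,4\}$ and $a\ge4$, as well as for $3\le d\le Ka$ and $a\ge a_0(K)$, where $K$ is arbitrary (Theorem \ref{ThmBall}).
\item For $d=3$, the lower bound behind \eqref{Closed} applies to every monomial, and we find all cases of equality (Theorem \ref{ThmThree}). In particular, \eqref{Closed} fails for $d=3$ only when $a=3$ and when $a=2$, the case solved in \cite{DFJKLX}. The same theorem gives $E((a,a,2),B)$ for $a\ge5$ and $E((l,l,1),S)$ for $l\ge3$.
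\end{itemize}

Section \ref{SecKno} recalls earlier work and a few classical tools.
Section \ref{SecMet} presents the lower bounds and the constructions used to match them.
The results above are proved in Section \ref{SecNew}, and Section \ref{SecCon} lists what remains open.

\section{Prior Knowledge}\label{SecKno}

\subsection{Signatures and symmetries}

We call the homogeneous part of top degree of a polynomial its leading form.
A signed measure of total variation one on $\Omega$ that annihilates $\cP_{n-1}^d$ bounds $E(k,\Omega)$ from below by its value at $m_k$.
The sign pattern of a finitely supported measure achieving equality is called an (extremal) signature.
Its support consists of extremal points of every Chebyshev polynomial, see \cite{RS,Riv}.

By averaging, a Chebyshev polynomial on $B$ can be chosen with the parity of $m_k$ in each variable, and symmetric in any variables that have equal exponents.
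The substitution $x_j\mapsto x_j^2$ then gives, see \cite[Proposition 2.4]{X04},
\begin{equation}\label{SB}
E(k,S)=E(2k,B).
\end{equation}

\subsection{Known errors of best approximation}

\paragraph{Two variables.}
The error is $2^{1-n}$ on the disk \cite{G,R} and $2^{1-2n}$ on the triangle \cite{NX}.

\paragraph{Three or more variables.}
Formula \eqref{Closed} with $a=1$ is due to Andreev and Yudin \cite{AY}.
Xu \cite{X04} treated $k=(4,4,4)$, and $k=(2,\ldots,2)$ for $d\le5$, on the ball.
The work closest to our results on the ball is by Moale and Peherstorfer \cite{MP}.
They considered, among other leading forms, products of bivariate harmonic forms with a power of the last variable, and thereby covered the monomials $x_1\cdots x_{d-1}x_d^c$.
Polynomials of their type are the main terms of our constructions on the ball.
Since $(x_1x_2)^a$ is not harmonic for $a\ge2$, our task is to correct the leading form without raising the norm.

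\paragraph{High degree.}
The $n$th-root asymptotics of multivariate minimal polynomials are studied by means of pluripotential theory, see \cite{BC}.
For convex bodies, inscribed ellipses are central to that theory, see \cite{BLM}.
We are not aware of an earlier result in which the bound from an ellipse is attained exactly for most monomials in dimension $d\ge3$.

\subsection{Univariate inequalities}

We use the classical inequalities of Chebyshev, Markov, and Bernstein, see \cite{BE}.
In particular, a real trigonometric polynomial $T$ of degree at most $n$ with $|T|\le1$ satisfies $(T')^2+n^2T^2\le n^2$, and $|T'|$ reaches the value $n$ only if $T(\theta)=\cos(n\theta+\theta_0)$.

We also need the following fact.
For all integers $m,\mu,\nu\ge0$, there is a monic polynomial $R$ of degree $m$ such that
\begin{equation}\label{Jac}
s^\mu(1-s)^\nu|R(s)|\le\left[\binom{2(m+\mu+\nu)}{m}\binom{2(m+\mu+\nu)}{m+2\nu}\right]^{-1/2},\qquad s\in[0,1].
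\end{equation}
Here $R$ is a multiple of the Jacobi polynomial $P_m^{(2\mu,2\nu)}(1-2s)$, and \eqref{Jac} is the bound $|g_m^{(2\mu,2\nu)}|\le1$ for matrix coefficients of $SU(2)$, see \cite[(20)]{HS}.

\section{Description of the Method}\label{SecMet}

\subsection{Two lower bounds}

Up to a translation, which does not affect the error, an ellipsoid has the form $UB$ for an invertible matrix $U$ with rows $u_1,\ldots,u_d$.
Approximating $m_k$ on $UB$ amounts to approximating
$$
f(x):=\prod_{j=1}^d\langle u_j,x\rangle^{k_j}
$$
on $B$.
Let $\Pi$ be the orthogonal projection onto a plane through the origin.
On the unit circle of this plane, a polynomial with leading form $f$ becomes a trigonometric polynomial whose $n$th harmonic has amplitude $2^{1-n}\prod_j|\Pi u_j|^{k_j}$.
As on the disk, an alternating average over $2n$ equispaced points gives
\begin{equation}\label{LB1}
E(k,UB)\ \ge\ \Lambda(k,U):=2^{1-n}\max_\Pi\prod_{j=1}^d|\Pi u_j|^{k_j}.
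\end{equation}

The second bound uses several parallel circles.
It involves the univariate quantity
$$
W(N,c):=\min\Big\{\max_{|t|\le1}(1-t^2)^{N/2}|q(t)|\ :\ q\mbox{ monic of degree }c\Big\}.
$$
The minimizer is unique, and it is characterized by equioscillation of the weighted polynomial at $c+1$ points of $(-1,1)$.

\begin{prop}\label{PropLB}
For $(a,b,c)\in\bN^3$, one has
\begin{equation}\label{LB2}
E((a,b,c),B)\ \ge\ 2^{1-a-b}\,W(a+b,c).
\end{equation}
Equality requires $a=b$ and, unless $a=1$, it also requires $c\le2$.
\end{prop}

\begin{proof}
Put $N=a+b$ and let $P$ be a Chebyshev polynomial.
Parametrize the sphere by $x_3=t$ and $x_1+ix_2=\sqrt{1-t^2}\,e^{i\theta}$, so that
$$
P(\theta,t)=\sum_{|l|\le n}(1-t^2)^{|l|/2}P_l(t)e^{il\theta},\qquad\deg P_l\le n-|l|.
$$
The coefficient of $t^{n-|l|}$ in $P_l$ is $\pm\chi_l$, where $\cos^a\theta\sin^b\theta=\sum_l\chi_le^{il\theta}$, and the sign is $+$ for $|l|=N$.
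Choose $\theta_0$ with $\chi_Ne^{iN\theta_0}=2^{-N}$ and set $\theta_j=\theta_0+j\pi/N$.
For $0\le m\le N$, the average
$$
\frac1{2N}\sum_{j=0}^{2N-1}P(\theta_j,t)e^{-ijm\pi/N}=:(1-t^2)^{m/2}q_m(t)
$$
retains only the frequencies $l\equiv m\pmod{2N}$.
Hence $q_m$ is a polynomial of degree at most $n-m$.
Its coefficient of $t^{n-m}$ has modulus $|\chi_m|$ for $m<N$, while $2^{N-1}q_N$ is real and monic of degree $c$.
The case $m=N$ proves \eqref{LB2}.

Suppose that equality holds.
Then $2^{N-1}q_N$ is the minimizer defining $W(N,c)$.
At each of its $c+1$ equioscillation points $t$, the values $(-1)^jP(\theta_j,t)$ are all equal to $\|P\|_B$ or all equal to $-\|P\|_B$.
In particular, $\partial_tP(\theta_j,t)=0$.
It follows that
\begin{equation}\label{Double}
\mbox{for $m<N$, both $q_m$ and $q_m'$ vanish at these $c+1$ points.}
\end{equation}
Thus $n-m\ge2c+2$ whenever $0\le m<N$ and $\chi_m\ne0$.
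Since $\chi_{N-2}=(a-b)\chi_N$ and $c\ge1$, we obtain $a=b$.
If $a=b\ge2$, then $\chi_{N-4}=-a\chi_N\ne0$, and we obtain $c\le2$.
\end{proof}

\subsection{A truncation lemma}

To match these bounds, we start from functions of the form $w^ne^{ng}$ that concentrate near a circle, much like Gaussian beams \cite{Ral}.
The next lemma turns such functions into polynomials.
The truncation keeps a quadratic margin, which will later absorb the remaining corrections.

\begin{lem}\label{LemTr}
Let $T$ be a compact neighborhood of $0$ in a euclidean space.
Let $r,\omega:T\to[0,\infty)$ be continuous, with $r(0)=\omega(0)=1$ and $r\omega<1$ on $T\setminus\{0\}$.
Let $g(t,\la)=\sum_{m\ge1}g_m(t)\la^m$, where each $g_m$ is a complex polynomial of degree at most $m$.
Assume, for some $\eta,C,\delta>0$ and $\rho>1$, that the series converges absolutely and satisfies
\begin{equation}\label{Hyp}
|g(t,\la)|\le C|t|^2,\qquad\re g(t,\la)+\log(r\omega)(t)\le-\delta|t|^2
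\end{equation}
whenever $|t|\le\eta$ and $|\la|\le\rho$.
Write $e^{ng(t,\la)}=\sum_{m\ge0}p_m(t)\la^m$.
Then there exist $\eps\in(0,1/2)$, $\delta'>0$, and $n_0$, depending only on $T,r,\omega,\eta,C,\delta,\rho$, such that
$$
\omega(t)^n\Big|\sum_{m\le\eps n}p_m(t)w^{n-m}\Big|\le1-\delta'|t|^2
\qquad\mbox{for }n\ge n_0,\ t\in T,\ |w|=r(t).
$$
\end{lem}

\begin{proof}
Note that $p_m$ is a polynomial of degree at most $m$.
Decrease $\eta$ so that the ball $\{|t|\le\eta\}$ lies in $T$ and $r\ge\rho^{-1/2}$ on it.

We first consider $|t|\ge\eta$, where $r\omega\le e^{-4\vartheta}$ for some $\vartheta>0$.
Pick $\eta'\in(0,\eta]$ with $C\eta'^2\le\vartheta$.
Cauchy's estimate gives $|p_m|\le e^{\vartheta n}$ on the ball of radius $\eta'$.
By Chebyshev's growth inequality on lines through $0$, we get $|p_m|\le A^me^{\vartheta n}$ on $T$, where $A=2\max_T|t|/\eta'$.
Fix $\eps<1/2$ with $(A\max_T\omega)^\eps\le e^{\vartheta/2}$.
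For $m\le\eps n$, we then have
$$
\omega^n|p_m|r^{n-m}\le(r\omega)^{n-m}(A\omega)^me^{\vartheta n}\le e^{-\vartheta n/2}.
$$
The sum of these terms tends to zero uniformly.

Now let $|t|\le\eta$.
The full series $\omega^n\sum_mp_mw^{n-m}=(\omega w)^ne^{ng(t,1/w)}$ has modulus at most $e^{-\delta n|t|^2}$.
From $|e^z-1|\le|z|\max\{1,|e^z|\}$ and \eqref{Hyp}, we obtain $(r\omega)^n|e^{ng}-1|\le Cn|t|^2$.
Hence $(r\omega)^n|p_m|\le Cn|t|^2\rho^{-m}$ for $m\ge1$.
The omitted terms therefore contribute at most $Cn|t|^2\sum_{m>\eps n}\rho^{-m/2}=o(1)|t|^2$, and the result follows.
\end{proof}

\subsection{Corrections for two equal exponents}

Write $s=x_1^2+x_2^2$ and $2x_1x_2=s\cos\psi$.
Then $h_m:=s^m\cos(m\psi)$ is a bivariate form of degree $2m$, and the expansion of $\cos^a\psi$ reads
$$
2^{2a-1}(x_1x_2)^a=h_a+\sum_{1\le j\le a/2}\beta_js^{2j}h_{a-2j},
$$
where $\beta_j=\binom aj$ for $j<a/2$ and $\beta_{a/2}=\frac12\binom a{a/2}$.
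Given $\sigma\in(0,1)$ and monic polynomials $R_j$ of degree $2j-2$, we set
\begin{equation}\label{DefD}
D_\sigma:=(s-\sigma)^2\sum_{1\le j\le a/2}\beta_jR_j(s)h_{a-2j},
\qquad
\Sigma(s):=\sum_{1\le j\le a/2}\beta_j|R_j(s)|s^{a-2j}.
\end{equation}
The polynomial $h_a+D_\sigma$ has leading form $2^{2a-1}(x_1x_2)^a$, and $|D_\sigma|\le(s-\sigma)^2\Sigma(s)$.
The margin available for $D_\sigma$ is measured by
$$
H_\sigma(s):=\frac1a\sum_{i=0}^{a-1}(i+1)\sigma^{a-1-i}s^i,
$$
which satisfies
\begin{equation}\label{IdH}
(s-\sigma)^2H_\sigma(s)=\frac{\sigma^{a+1}}a-\Big(\frac{a+1}a\sigma-s\Big)s^a .
\end{equation}

Let $\sigma_a$ be the root in $(0,1)$ of
\begin{equation}\label{DefSig}
\sigma^{a+1}+(a+1)\sigma=a.
\end{equation}
The number $y=\sigma_a^{a+1}$ obeys $\sigma_a=1-(1+y)/(a+1)$.
Hence $y<e^{-1-y}$, so $y<0.28$, and consequently
\begin{equation}\label{EstSig}
1-\frac{1.28}{a+1}<\sigma_a<\frac a{a+1},\qquad\sigma_a^{a-1}>e^{-1.28}>0.278.
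\end{equation}

\begin{lem}\label{LemR}
For every $a\ge5$, the $R_j$ can be chosen so that, on $[0,1]$,
$$
(1-s)\Sigma(s)\le H_{\sigma_a}(s)\qquad\mbox{and}\qquad\Sigma(s)\le0.6\,(a+1)^2.
$$
For $a=4$, they can be chosen so that $(1-s)\Sigma(s)\le H_{4/5}(s)$ on $[0,1]$.
\end{lem}

\begin{proof}
The term $j=1$ of $\Sigma$ is $as^{a-2}$. We denote the sum of the other terms by $\Sigma'$.

The first step deals with $a\ge9$.
Put $e_2=2$, $e_3=1$, and $e_j=0$ for $j\ge4$.
We choose $R_j$ from \eqref{Jac} with $\mu=a-2j-e_j$ and $\nu=1$, so that
\begin{equation}\label{Term}
\binom aj(1-s)|R_j(s)|s^{a-2j}\le\tau_js^{e_j},\qquad
\tau_j:=\binom aj\left[\binom{2a-2-2e_j}{2j-2}\binom{2a-2-2e_j}{2j}\right]^{-1/2}.
\end{equation}
Up to constant factors, $a\tau_2$ and $a\tau_3$ are equal to
$$
\frac{a^2(a-1)}{(a-3)(a-\frac72)\sqrt{(a-4)(a-\frac92)}}
$$
and to this expression divided by $a-\frac52$, respectively.
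Both decrease with $a$, and their values at $a=9$ give $a\tau_2<1.8$ and $a\tau_3<0.44$.
For $j\ge4$, we have
$$
\tau_j=\frac{\binom aj}{\binom{2a}{2j}}\cdot\frac{2a(2a-1)}{\sqrt{2j(2a-2j)(2j-1)(2a-2j-1)}},
$$
and both factors are nonincreasing in $j\le a/2$.
Counting $j=a/2$ with weight $1/2$, the sum of the $a\tau_j$ over $j\ge4$ is thus at most
$$
\frac{a(a-7)}2\tau_4\le\frac{105}{\sqrt{56}}\cdot\frac{a^2}{(2a-3)(2a-5)}\cdot\frac{a-7}{(2a-7)(2a-9)}
\le\frac{105}{\sqrt{56}}\cdot\frac{81}{195}\cdot\frac1{47}<\frac18 .
$$
Since $0.966s^2-1.112s^3<0.11$ for $s\ge0$, we arrive at
\begin{equation}\label{Low}
a(1-s)\Sigma'(s)\le0.125+0.44s+1.8s^2\le0.278\,(1+2s+3s^2+4s^3).
\end{equation}
By \eqref{EstSig}, the terms $i\le3$ of $H_{\sigma_a}$ therefore dominate $(1-s)\Sigma'$.

The other terms of $H_{\sigma_a}$ dominate $a(1-s)s^{a-2}$.
Indeed, as $(1-s)s^q\le q^q/(q+1)^{q+1}$ (with $0^0=1$), it is enough to check that
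$$
\sum_{q=0}^{a-6}\frac{a-1-q}a\,\sigma_a^{q+1}\,\frac{(q+1)^{q+1}}{q^q}\ge a .
$$
Because $\sigma_a>0.872$, the first four summands exceed $0.77$, $2.36$, $2.98$, and $3.04$, so their sum exceeds $9$.
Each of the remaining $a-9$ summands is at least $0.278\cdot2(q+1)(a-1-q)/a\ge2.78(a-5)/a>1$.
This proves the first inequality.

For any choice of signs, the polynomial $(1-s)\sum_{j\ge2}\pm\beta_jR_j(s)s^{a-2j}$ has degree at most $a-1$, vanishes at $1$, and is bounded by $2.4/a$ on $[0,1]$ according to \eqref{Low}.
Markov's inequality yields $\Sigma'\le4.8(a-1)^2/a$.
Hence $\Sigma\le a+4.8(a-1)\le0.6(a+1)^2$.

The second step deals with $5\le a\le8$.
For $a=8$, we keep the same $R_j$.
Then \eqref{Term} gives
$$
(1-s)\Sigma'\le0.012+0.083s+0.289s^2,
$$
and Markov's inequality gives $\Sigma\le8+98\cdot0.384<0.6\cdot81$.
For $a=5,6,7$, we take $R_j=s^{2j-4}(s-s_0)^2$ for $j\ge2$, with $s_0=0.4,\,0.5,\,0.5$, respectively.
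Thus $\Sigma$ equals
$$
5s^3+10s(s-0.4)^2,\qquad6s^4+25s^2(s-0.5)^2,\qquad7s^5+56s^3(s-0.5)^2,
$$
and the second inequality is clear.
Substitution in \eqref{DefSig} gives the following lower bounds for $\sigma_a$, and hence for the coefficients of $1,s,\ldots,s^{a-1}$ in $H_{\sigma_a}$:
$$
\begin{array}{c|c|l}
a&\sigma_a&\mbox{coefficients}\\ \hline
5&0.792&0.078,\ 0.198,\ 0.376,\ 0.633,\ 1\\
6&0.821&0.062,\ 0.151,\ 0.276,\ 0.449,\ 0.684,\ 1\\
7&0.843&0.051,\ 0.121,\ 0.216,\ 0.342,\ 0.507,\ 0.722,\ 1\\
8&0.860&0.043,\ 0.101,\ 0.176,\ 0.273,\ 0.397,\ 0.554,\ 0.752,\ 1
\end{array}
$$
Comparing coefficients, and using $1\ge s$ and $s^3\ge s^4$ in the last two cases, we see that $H_{\sigma_a}-(1-s)\Sigma$ is bounded below on $[0,1]$ by
\begin{align*}
a=5:&\quad(4s^2-2.8s+0.255)^2,\\
a=6:&\quad32s(s^2-0.865s+0.12)^2+[\,0.062-0.31s+0.66s^2\,],\\
a=7:&\quad s^2(8s^2-7.4s+0.98)^2+s\,[\,0.172-0.745s+0.846s^2\,],\\
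a=8:&\quad s^4(2s-1)^2(36s+7)/16+s\,[\,0.049-0.113s+0.23s^2\,].
\end{align*}
Each quadratic in square brackets has a negative discriminant, so the first inequality holds.

Finally, for $a=4$, we take $3R_2=3s^2-1.54s+0.125$.
The two polynomials $H_{4/5}-(1-s)(4s^2\pm3R_2)$ are bounded below on $[0,1]$ by
$$
s\,[\,1.985-7.94s+8s^2\,]\qquad\mbox{and}\qquad2s(s-\tfrac13)^2+[\,0.253-1.57s+2.47s^2\,],
$$
where the discriminants are again negative.
\end{proof}

\section{New Exact Results}\label{SecNew}

\subsection{Ellipsoids}

Let $\Delta=\{\alpha\in(0,1)^d:\alpha_1+\cdots+\alpha_d=1\}$ be the set of directions of the exponents.

\begin{thm}\label{ThmEll}
Let $d\ge3$.
For Lebesgue-almost every invertible matrix $U$, there is an open set $O\subseteq\Delta$ of full measure with the following property.
For each compact $\mathcal K\subseteq O$, there exists $n_0$ such that
\begin{equation}\label{Exact}
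E(k,UB)=\Lambda(k,U)\qquad\mbox{whenever }n=|k|\ge n_0\mbox{ and }k/n\in\mathcal K .
\end{equation}
For these $k$, some Chebyshev polynomial has exactly $2n$ extremal points, all on one ellipse contained in the boundary of $UB$.
In particular, the proportion of exponents of degree $n$ for which \eqref{LB1} is an equality tends to one.
\end{thm}

\begin{proof}
The first step selects $U$ and $O$.
Consider the function
$$
\Phi(\Pi)=\sum_{j=1}^d\alpha_j\log|\Pi u_j|
$$
on the compact manifold of orthogonal projections of rank two. It is smooth where it is finite.
Call $(U,\alpha)$ regular if $\Phi$ has a unique maximizer $\Pi_0$ and a nondegenerate Hessian there.
This is an open condition.

Fix $\alpha$.
The gradients $\nabla_{u_j}\Phi=\alpha_j\Pi u_j/|\Pi u_j|^2$ determine the vectors $\Pi u_j$, hence $\Pi$, in a smooth way.
So $\Pi\mapsto\nabla_U\Phi$ is an injective immersion.
The function $U\mapsto\max\Phi$ is locally Lipschitz, hence differentiable almost everywhere.
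Where it is differentiable, its gradient equals $\nabla_U\Phi$ at every maximizer, so the maximizer is unique.
Moreover, in any chart, the derivative of $\nabla_\Pi\Phi$ with respect to $U$ is surjective, being the transpose of an injective map.
By parametric transversality, all critical points of $\Phi$ are nondegenerate for almost every $U$.
Fubini's theorem now shows that, for almost every $U$, the open set $O=\{\alpha:(U,\alpha)\mbox{ is regular}\}$ has full measure.

From now on, $\alpha=k/n\in\mathcal K$ and $n$ is large.
The letter $\delta$ denotes positive constants that depend only on $U$ and $\mathcal K$ and may change from line to line.
By compactness,
\begin{equation}\label{Growth}
\Phi(\Pi)\le\Phi(\Pi_0)-\delta\|\Pi-\Pi_0\|^2.
\end{equation}

The second step transfers the problem to the unit sphere of $\bR^{d+1}$.
Every plane in $\bR^{d+1}$ is spanned by $e$ and $\cos(\varphi)e'+\sin(\varphi)e_{d+1}$ for some orthonormal $e,e'\in\bR^d$.
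Let $\Pi'$ be the projection onto it, and let $\Pi$ be the projection onto the span of $e,e'$.
Then
$$
|\Pi'u_j|^2=|\Pi u_j|^2-\sin^2(\varphi)\langle u_j,e'\rangle^2,\qquad\|\Pi'-\Pi\|=|\sin\varphi|.
$$
Since the $u_j$ span $\bR^d$, we get $\Phi(\Pi')\le\Phi(\Pi)-\delta\sin^2\varphi$.
Hence \eqref{Growth} also holds for the planes of $\bR^{d+1}$.

Rotate $\bR^d$ so that $\Pi_0$ projects onto the first two coordinates.
On $\bC^{d+1}$, use the coordinates $w=z_1+iz_2$, $w^*=z_1-iz_2$, and $t=(z_3,\ldots,z_{d+1})$.
The coefficient of $w^n$ in $f$ has modulus $\Lambda(k,U)/2$.
After rotating the first two coordinates and dividing $f$ by this number, we may assume that the coefficient is $1$.

Let $\cN$ be the set of all $z=(e+ie')/2$ with $e,e'\in\bR^{d+1}$ orthonormal.
Equivalently, $\cN$ is defined by
$$
ww^*+t^\top t=0,\qquad|w|^2+|w^*|^2+2|t|^2=1.
$$
If $\Pi$ projects onto the span of $e,e'$, then $|f(z)|=e^{n(\Phi(\Pi)-\Phi(\Pi_0))}$ and $|t|=|(\Pi-\Pi_0)z|$.
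Therefore
\begin{equation}\label{Null}
|f(z)|\le e^{-\delta n|t|^2},\qquad z\in\cN .
\end{equation}
We will construct a real polynomial $P$ of degree $n$ on $\bR^{d+1}$ whose leading form agrees with $f$ on $\cN$ and which satisfies, on the unit sphere,
\begin{equation}\label{Goal}
|P|\le2-\delta|t|^2,\qquad P=2\re w^n\ \mbox{ when }t=0.
\end{equation}
This suffices.
Indeed, the leading form of $P$ then differs from $f$ by a multiple of $x_1^2+\cdots+x_{d+1}^2$.
Taking the even part of $P$ in $x_{d+1}$ and substituting $x_{d+1}^2=1-x_1^2-\cdots-x_d^2$ gives a polynomial on $B$ with leading form $f$, norm $2$, and exactly $2n$ extremal points.

The third step builds the main term of $P$.
For $\zeta\in\bC^{d-1}$, let $F(\zeta)$ be the value of $f$ at $(w,w^*,t)=(1,-\zeta^\top\zeta,\zeta)$, and let $F_m$ be the homogeneous part of degree $m$ of $F$.
Dividing this point by
$$
\ell=(1+2|\zeta|^2+|\zeta^\top\zeta|^2)^{1/2}\le1+|\zeta|^2
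$$
puts it in $\cN$, so \eqref{Null} gives
\begin{equation}\label{BoundF}
|F(\zeta)|\le\ell^ne^{-\delta n|\zeta|^2/\ell^2}.
\end{equation}
Since $f$ is a product of powers of linear forms and the $|\Pi_0u_j|$ are bounded below, we have $F=e^{n\phi}$, where $\phi(0)=0$ and $\phi$ is holomorphic and uniformly bounded in a fixed neighborhood of $0$.
By \eqref{BoundF}, $\re\phi(\zeta)\le(1-\delta)|\zeta|^2+O(|\zeta|^4)$.
It follows that $\phi(\zeta)=\zeta^\top\kappa\zeta+O(|\zeta|^3)$ for a complex symmetric matrix $\kappa$ with $|\zeta^\top\kappa\zeta|\le(1-\delta)|\zeta|^2$.
Takagi's factorization shows that $\|\kappa\|\le1-\delta$.

Fix $\rho>1$ so close to $1$ that $X:=\la^2\kappa$ has norm bounded away from $1$ for $|\la|\le\rho$, and define
$$
g(t,\la)=\phi(\la t)-t^\top Xt+t^\top X(I+X)^{-1}t .
$$
The last two terms replace the quadratic part of $\phi(\la t)$ by a Cayley-type transform, whose real part is better controlled.
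Namely, for real $t$ and $y=(I+X)^{-1}t$,
$$
|t|^2-2\re\,t^\top X(I+X)^{-1}t=|y|^2-|Xy|^2\ge\delta|t|^2 .
$$
Hence $\re g\le(\frac12-\delta)|t|^2$ for small $t$.
Lemma \ref{LemTr} thus applies on the unit ball $T$ of $\bR^{d-1}$ with $r(t)=\sqrt{1-|t|^2}$ and $\omega=1$.
It provides a polynomial
$$
\Psi=\sum_{m\le\eps n}p_m(t)w^{n-m}
$$
such that $|\Psi|\le1-\delta|t|^2$ on the sphere and $\Psi=w^n$ for $t=0$.
The difference $g(t,\la)-\phi(\la t)$ is quadratic in $t$ and divisible by $\la^4$, so it does not affect the part of degree $m$ of $p_m$.
The leading form of $\Psi$ is therefore $\sum_{m\le\eps n}F_m(t)w^{n-m}$.

The fourth step supplies the rest of the leading form.
Write $f=\sum_{m=0}^{2n}f_m$, where $f_m$ is multiplied by $e^{i(n-m)\theta}$ under the rotation $(w,w^*)\mapsto(e^{i\theta}w,e^{-i\theta}w^*)$.
On $\cN$, we have $f_m=F_m(t)w^{n-m}$ where $w\neq0$.
Also, $f_{2n-m}(z)=\overline{f_m(\bar z)}$.
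So the leading form of $2\re\Psi$ agrees on $\cN$ with $f-\tilde f$, where $\tilde f$ is the real form
$$
\tilde f=\sum_{\eps n<m<(2-\eps)n}f_m .
$$

We claim that $|\tilde f|\le e^{-\delta n}$ on $\cN$.
Choose $\eta\in(0,1/2)$ with $1+16\eta^2<2^\eps$.
For $|t|\ge\eta$, averaging \eqref{Null} over rotations gives $|f_m|\le e^{-\delta n\eta^2}$.
For $|t|\le\eta$, we may assume by conjugation that $|w|\ge|w^*|$, so that $1/2\le|w|\le1$.
Cauchy's estimate and \eqref{BoundF} then give
$$
|f_m|\le|F_m(t/w)|\le2^{-m}\max_{|\zeta|\le4\eta}|F(\zeta)|\le2^{-\eps n}(1+16\eta^2)^n .
$$
The claim follows by summation.

Let $Y$ be the harmonic form of degree $n$ that is congruent to $\tilde f$ modulo $x_1^2+\cdots+x_{d+1}^2$.
It agrees with $\tilde f$ on $\cN$.
With $\mathcal H_n$ the space of harmonic forms of degree $n$ and $dz$ the invariant probability measure on $\cN$, one has
$$
Y(x)=\dim(\mathcal H_n)\int_\cN Y(z)\,(2\bar z^\top x)^n\,dz .
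$$
This follows from Schur's lemma, because the integral defines an operator on $\mathcal H_n$ that commutes with the orthogonal group and has trace one.
Since $|2\bar z^\top x|\le1$ on the sphere and $\dim(\mathcal H_n)$ grows polynomially, we obtain $|Y|\le e^{-\delta n}$ on the sphere.

On the circle $\{|w|=1,\,t=0\}$, the functions $Y$ and $\nabla_tY$ are trigonometric polynomials of degree less than $(1-\eps)n\le n-2$.
Let $Y_0$ and $Y_1$ be their harmonic extensions in $(x_1,x_2)$, and put $Z=Y-Y_0-t^\top Y_1$.
Then $Z$ has the same part of degree $n$ as $Y$, and it vanishes on the circle together with its gradient along the sphere.
By Bernstein's inequality and the maximum principle, $Z$ is still exponentially small on the sphere.
Applying Bernstein's inequality twice along great circles, we deduce that $|Z|\le e^{-\delta n}|t|^2$ there.
Thus $P=2\re\Psi+Z$ has the required leading form and satisfies \eqref{Goal}.

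Finally, $O$ contains finite unions of compact boxes whose measure is arbitrarily close to that of $\Delta$, and the points $k/n$ equidistribute in $\Delta$.
This gives the last assertion.
\end{proof}

\begin{rk}
The first step applies to each fixed direction $\alpha$.
So, for every $k\in\bN^d$ and almost every $U$, one has $E(lk,UB)=\Lambda(lk,U)$ for all large integers $l$.
\end{rk}

Some ellipsoids must be excluded.
On the ball, optimal circles cross their mirror images, and this rules out equality in every degree.

\begin{prop}\label{PropNever}
For $d\ge3$ and $k\in\bN^d$, one has $E(k,B)>\Lambda(k,I)$.
\end{prop}

\begin{proof}
Assume equality, and let $P$ be a Chebyshev polynomial with the parities of $m_k$, rescaled to have norm one.
On an optimal circle, the argument for \eqref{LB1} shows that $P$ agrees with its $n$th harmonic at $2n$ points, so $P=\cos(n\theta+\theta_0)$ there.

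This circle lies in no coordinate hyperplane, and its plane misses some basis vector $e_j$.
It therefore meets $\{x_j=0\}$ at a point $e$ where its unit tangent $v$ is not parallel to the mirror image $v'$ of $v$ in that hyperplane.
For a unit vector $y\perp e$, put $T_y(\theta)=P(e\cos\theta+y\sin\theta)$.
We have $T_y'(0)^2\le n^2(1-P(e)^2)$, with equality for both $y=v$ and $y=v'$.
A nonzero linear functional cannot attain its norm in two nonparallel directions, so $|P(e)|=1$, say $P(e)=1$.

Now $T_y''(0)+n^2$ is the restriction to unit vectors of a nonnegative quadratic form.
It vanishes at $v$ and $v'$, hence at $y=(v+v')/|v+v'|$.
The equality case of Bernstein's inequality, applied to $T_y'/n$, shows that $T_y$ has degree exactly $n$.
But $e$ and $y$ lie in $\{x_j=0\}$, where $P$ has degree less than $n$. This is a contradiction.
\end{proof}

\subsection{The euclidean ball in any dimension}

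On the ball, exact values come from several parallel circles instead of one great circle.

\begin{thm}\label{ThmBall}
Formula \eqref{Closed} holds for $d\in\{3,4\}$ and all $a\ge4$.
Moreover, for every $K\in\bN$, there exists $a_0(K)$ such that it holds whenever $a\ge a_0(K)$ and $3\le d\le Ka$.
\end{thm}

\begin{proof}
For the lower bound, take the $4a$ points of the circle $s=2a/n$ at which $\cos(a\psi)=\pm1$, and let $x_j=\pm n^{-1/2}$ for $j\ge3$.
Give the resulting points equal weights and the sign of $h_ax_3\cdots x_d$.
A monomial of degree less than $n$ either has degree less than $2a$ in $(x_1,x_2)$ or omits some $x_j$ with $j\ge3$, so this measure annihilates it.
Its value at $m_k$ is $2^{1-2a}(2a/n)^an^{-(d-2)/2}$, which is the right-hand side of \eqref{Closed}.

For the upper bound, say that $b>0$ is admissible if some bivariate polynomial $Q$ with leading form $2^{2a-1}(x_1x_2)^a$ satisfies, on the unit disk,
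$$
(1-s)^b|Q|\le M_b:=\sigma^a(1-\sigma)^b,\qquad\sigma=\frac a{a+b}.
$$
If $b=(d-2)/2$ is admissible, then $2^{1-2a}Q\,x_3\cdots x_d$ attains the lower bound, because $|x_3\cdots x_d|\le((1-s)/(d-2))^b$ on $B$.

Admissibility passes from $b$ to every $b'\in(0,b)$.
To see this, put $\sigma'=a/(a+b')$ and $L=\sigma'/\sigma>1$.
The polynomial $Q_L(x)=L^aQ(x/\sqrt L)$ has the same leading form as $Q$ and satisfies $(L-s)^b|Q_L|\le\sigma'^a(L-\sigma')^b$.
It remains to multiply by $(1-s)^{b'}(L-s)^{-b}$, whose maximum on $[0,1]$ is at $\sigma'$.

For the first assertion, it is thus enough to show that $b=1$ is admissible when $a\ge4$.
Take $\sigma=a/(a+1)$ and $Q=h_a+D_\sigma$, with the $R_j$ of Lemma \ref{LemR}.
As $H_\sigma$ increases with $\sigma$, that lemma and \eqref{IdH} give
$$
(1-s)|Q|\le(1-s)s^a+(s-\sigma)^2H_\sigma(s)=\frac{\sigma^{a+1}}a=M_1 .
$$

For the second assertion, we show that $b=Ka$ is admissible for large $a$.
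Here $\sigma=1/(K+1)$.
Put $t=s/\sigma-1\in T=[-1,K]$, $r(t)=1+t$, and $\omega(t)=(1-t/K)^K$.
Then $r\omega<1$ for $t\ne0$, and $\log(r\omega)=-\frac12(1+1/K)t^2+O(|t|^3)$.
Choose $\kappa\in(0,1)$ with $2/(1+\kappa)<1+1/K$, and let
$$
g(t,\la)=\log\Big(1+\frac{t^2\la^2}{1+\kappa\la^2}\Big).
$$
For $|\la|\le\rho<\kappa^{-1/2}$, the real part of $\la^2/(1+\kappa\la^2)$ is at most $\rho^2/(1+\kappa\rho^2)$.
So \eqref{Hyp} holds when $\rho$ is close to $1$ and $\eta$ is small.
We apply Lemma \ref{LemTr} with $a$ in place of $n$ and with $w=re^{i\psi}$.
Taking real parts, we obtain
$$
(1-s)^b|Q_0|\le M_b(1-\delta't^2),\qquad\mbox{where}\quad Q_0:=\sum_{0\le2j\le\eps a}\sigma^{2j}p_{2j}(t)h_{a-2j}.
$$
The polynomial $p_{2j}$ has leading term $\binom ajt^{2j}$. Consequently,
$$
Q=Q_0+(s-\sigma)^2\sum_{\eps a<2j\le a}\beta_jR_j(s)h_{a-2j}
$$
has the required leading form.

We take $R_j$ from \eqref{Jac} with $\mu=a-2j$ and $\nu=b$, and we use the elementary inequalities
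$$
\binom{2x}{2y}\ge\binom xy^2,\qquad\binom xy\le x\binom{x-2}{y-1}\quad(0<y<x),\qquad\frac1{M_b}\le(a+b+1)\binom{a+b}a .
$$
They give
$$
\frac{\beta_j|R_j|s^{a-2j}(1-s)^b}{M_b}
\le(a+b+1)^3\frac{\binom aj\binom{a+b}a}{\binom{a+b}j\binom{a+b}{b+j}}
=(a+b+1)^3\frac{\binom{b+j}j}{\binom{a+b}j}
\le(a+b+1)^3\Big(\frac{K+\frac12}{K+1}\Big)^j .
$$
The sum of these bounds over $j>\eps a/2$ tends to zero.
Since $(s-\sigma)^2\le t^2$, we conclude that $(1-s)^b|Q|\le M_b$ for large $a$.
\end{proof}

For instance, $E((4,4,1),B)=32/19683$ and $E((4,4,1,1),B)=1/3125$.
A Chebyshev polynomial in the latter case is
$$
2^{-7}x_3x_4\Big[h_4+\big(s-\tfrac45\big)^2\big(4h_2+3s^2-\tfrac{77}{50}s+\tfrac18\big)\Big].
$$

\subsection{The euclidean ball and the simplex in three variables}

We can now say exactly when the second lower bound is attained.

\begin{thm}\label{ThmThree}
For $(a,b,c)\in\bN^3$, equality holds in \eqref{LB2} if and only if one of the following occurs:
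$$
a=b=1;\qquad\quad a=b\ge4\mbox{ and }c=1;\qquad\quad a=b\ge5\mbox{ and }c=2.
$$
In particular, with $\sigma_a$ defined by \eqref{DefSig},
$$
E((a,a,2),B)=\frac{2\,\sigma_a^{a+1}}{a\,4^a}\quad\mbox{for }a\ge5,
\qquad\quad
E((l,l,1),S)=\frac{\sigma_{2l}^{2l+1}}{l\,16^l}\quad\mbox{for }l\ge3.
$$
\end{thm}

\begin{proof}
We start by identifying the univariate minimizers $q$.
For $c=1$, it is $q(t)=t$, with equioscillation at $\pm\sqrt{1-\sigma}$, where $\sigma=2a/(2a+1)$.
In this case, $2^{1-2a}W(2a,1)$ is the right-hand side of \eqref{Closed}.
For $c=2$, put $\sigma=\sigma_a$ and $\gamma=\sigma^{a+1}/a$.
Then \eqref{IdH} becomes
\begin{equation}\label{IdG}
(1-\gamma-s)s^a+(s-\sigma)^2H_\sigma(s)=\gamma .
\end{equation}
With $s=1-t^2$, this shows that $(t^2-\gamma)(1-t^2)^a$ stays in $[-\gamma,\gamma]$ and equioscillates at $0$ and $\pm\sqrt{1-\sigma}$.
Hence $q(t)=t^2-\gamma$ and $W(2a,2)=\gamma$.

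The first step is to show that the listed cases give equality.
For $a=b=1$, the polynomial $x_1x_2\,q(x_3)$ attains the bound, as in \cite{MP}, because $|x_1x_2|\le(1-x_3^2)/2$ on $B$.
The second case is part of Theorem \ref{ThmBall}.
In the third case, we take the $R_j$ of Lemma \ref{LemR} and set
$$
P=(y-\gamma)h_a+yD_\sigma,\qquad y=x_3^2 .
$$
Its leading form is $2^{2a-1}x_1^ax_2^ax_3^2$, so we must prove that $|P|\le\gamma$ on $B$.
Since $P$ is affine in $y\in[0,1-s]$, only the endpoints matter, and $y=0$ is clear.
Let $y=1-s$.
If $y\ge\gamma$, then Lemma \ref{LemR} bounds $|P|$ by the left-hand side of \eqref{IdG}.
If $y<\gamma$, then $s>1-\gamma>\sigma$, and \eqref{EstSig} gives
$$
|D_\sigma|\le(1-\sigma)^2\cdot0.6(a+1)^2\le1 .
$$
So $|P|\le(\gamma-y)+y=\gamma$.
This proves the formula on the ball, and the formula on the simplex follows from \eqref{SB}.

The second step is to exclude all other cases.
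By Proposition \ref{PropLB}, only $(2,2,1)$, $(3,3,1)$, $(2,2,2)$, $(3,3,2)$, and $(4,4,2)$ remain.
Assume equality, and let $P$ be $2^{2a-1}$ times a Chebyshev polynomial with the symmetries of the monomial.
As $n\le2a+2$, these symmetries force, on the sphere,
$$
P=\sum_{0\le j\le a/2}\tilde q_j(t)h_{a-2j},\qquad t=x_3,\quad s=1-t^2 .
$$
Here $\tilde q_j$ has degree $c+4j$ and the parity of $c$, and it is a multiple of the polynomial $q_{2a-4j}$ from the proof of Proposition \ref{PropLB}.
That proof shows that $\tilde q_0=q$.
For $j\ge1$, the leading coefficient of $\tilde q_j$ is $\beta_j$, and \eqref{Double} shows that $\tilde q_j$ is divisible by $t^c(s-\sigma)^2$.
Hence, on the sphere,
$$
P=q(t)h_a+t^cD_\sigma
$$
for some choice of the $R_j$ in \eqref{DefD}, where necessarily $R_1=1$.
We now contradict $|P|\le W(2a,c)$ at points with $t>0$.
\begin{itemize}
\item For $a=2$, the value of $P$ at $s=0$ is $\sigma^2$. It exceeds $W(4,c)$, which is $\sigma^2/\sqrt5$ for $c=1$ and $\sigma^3/2$ for $c=2$.
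\item For $(3,3,1)$, the value at $s=2/7$, $\psi=0$ is $104\sqrt5/(343\sqrt7)$. It exceeds $W(6,1)=216/(343\sqrt7)$.
\item For $(3,3,2)$, we have $0.69<\sigma<0.7$ and $\gamma<0.081$. The value at $s=1/5$, $\psi=0$ exceeds $0.48\cdot0.49^2>0.11$.
\item For $(4,4,2)$, we have $0.7519<\sigma<0.752$ and $0.06<\gamma<0.06013$.
By \eqref{IdG}, the inequality $P\le\gamma$ at $\psi=0$ gives $(1-s)(4s^2+3R_2(s))\le H_\sigma(s)$, so $3R_2(0)<0.107$ and $3R_2(1/2)<0.028$.
The inequality $P\ge-\gamma$ at $s=1/4$, $\psi=\pi/2$ reads
$$
\frac{3/4-\gamma}{256}+\frac34\Big(\sigma-\frac14\Big)^2\Big(3R_2(1/4)-\frac14\Big)\ge-\gamma,
$$
so $3R_2(1/4)>-0.083$.
Thus $3\big(R_2(0)-2R_2(1/4)+R_2(1/2)\big)<0.301$, whereas this quantity equals $3/8$ for every monic quadratic.
\end{itemize}
This completes the proof.
\end{proof}

\begin{rk}
The last excluded case corresponds to $x_1^2x_2^2x_3$ on the simplex, which is singled out as difficult in a footnote of \cite{DFJKLX}.
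Theorem \ref{ThmThree} gives the strict inequality
$$
E((2,2,1),S)>\frac{\sigma_4^5}{512}\approx4.6947\times10^{-4}.
$$
The value computed in \cite{DFJKLX} is $4.695\times10^{-4}$.
So the formula that is exact for all $l\ge3$ fails for $l=2$, although it agrees with the computed value to the printed precision.
\end{rk}

\section{Conclusion}\label{SecCon}

We have shown that exact solutions of the multivariate Chebyshev problem exist in arbitrarily high degree and dimension, on almost every ellipsoid and for some families of monomials on the ball.
In each case, the signature lies on one circle or on parallel circles, and a high degree leaves enough freedom to correct the leading form at no cost in norm.
Several questions remain.
The thresholds $n_0$ in Theorem \ref{ThmEll} and $a_0(K)$ in Theorem \ref{ThmBall} were not made explicit, and we do not know how fast $d$ may grow with $a$ in \eqref{Closed}.
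We have not determined $E((2,2,1),S)$.
Finally, since Theorem \ref{ThmEll} does not apply to the ball, it does not decide the conjecture of \cite{DFJKLX} that signatures on the ball live on the sphere.

\end{document}
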